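# Stability of Sharp Bounds Under Measurement Error: A Graphical Dichotomy for General IV Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp bounds on causal parameters are often computed by linear programming. Their value in practice depends on how far they can move when a small fraction of the records is wrong. We study this question for general instrumental variable models with randomized instruments. Fix a graph, and label each variable *coarse* (at most $c$ categories) or *fine* (at most $k$ categories, with $k$ large). We give a graphical condition, *nestedness*, that separates two regimes.

In a nested graph, an error rate $\epsilon$ moves the sharp bounds on every linear counterfactual parameter with values in $[0,1]$ by $O(m^2\epsilon)$, where $m$ is the number of instrument settings. The constant depends only on the graph and on $c$. In every other graph, for $c\ge 63$, there are two compatible distributions within total variation $2^{-\Omega(\sqrt k)}$ under which the sharp bounds on some such parameter differ by an absolute constant. The same holds for an average treatment effect whenever the graph has an instrument–treatment–outcome path. For $c\ge63$, sharp bounds can therefore be estimated uniformly from a number of samples polynomial in $k$ exactly when the graph is nested. Instability already occurs in a four-arm trial with two many-valued treatments and a binary outcome.

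## 1 INTRODUCTION

Surveys, medical records and administrative files all contain misrecorded values. When a parameter is identified by a simple formula, the formula shows how much harm a few bad records can do. When the parameter is only **partially identified**, its bounds come from an optimization problem, and their sensitivity to bad records is much harder to see.

Finkelstein et al. [2021] introduced a class of graphs, the **general IV models**, in which sharp bounds under measurement error are the values of linear programs (LPs). In their analysis of the Oregon Health Insurance Experiment, they let a fraction $\epsilon$ of the outcomes be wrong and traced the bounds as this **error budget** grew. Budgets between 1.4% and 2.8% were enough to lose the sign of the effect. Such a calculation describes one data set under one binning of the outcome. It leaves open whether finer categories or a different graph could make the bounds vastly more sensitive. The same issue arises with perfect measurements, since an empirical distribution is also a perturbation of the truth.

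In this work, we show that the graph decides between polynomial and exponential worst-case sensitivity. Section 3 defines **nested** graphs and gives our main results. In a nested graph, the bounds are Lipschitz in the data. For a given number of instrument settings, the constant does not depend on how many categories the fine variables have. In every other graph, an exponentially small perturbation can move some bound by a constant. Section 4 shows that this bound can be one on an average treatment effect (ATE), provided some instrumented variable has a child. Section 5 applies the criterion to two trial designs.

Throughout, instruments are randomized and correctly recorded, and the graph is the only assumption on the true values. Our negative results concern worst-case distributions. Proofs not given in the text are in the supplementary materials that follow the references.

## 2 ERROR BUDGETS AND THE LP FORMULATION

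Let $\mathcal G$ be a general IV graph with randomized instruments. This is a directed acyclic graph on instruments $\mathbf A$, further discrete variables $\mathbf B$, and one unrestricted latent parent $\Lambda$ of all of $\mathbf B$. Each instrument has no parents and exactly one child, which lies in $\mathbf B$. We say that this child *has* the instrument. We write $Pa(V)$ for the parents of $V$ other than $\Lambda$. The variables in $\mathbf B$ are the true values.

A **response type** $r$ specifies, for each $V\in\mathbf B$, a function from values of $Pa(V)$ to values of $V$. The model allows any distribution $\psi$ of response types, independent of $\mathbf A$. An **arm** is a joint value $\mathbf a$ of the instruments, and $m$ is the number of arms. Each $\psi$ induces a law $P_\psi(\mathbf B\mid\mathbf a)$ in each arm. Let $\mathcal M$ be the set of all such $P_\psi$, and put
$$d(P,P')=\max_{\mathbf a}\ \mathrm{TV}\big(P(\cdot\mid \mathbf a),P'(\cdot\mid \mathbf a)\big).$$

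A **target** is a parameter $\eta(\psi)=\sum_r h(r)\psi_r$ with $0\le h\le1$. Every counterfactual probability is a target. For $P\in\mathcal M$, the sharp bounds are
$$\theta_L(P)=\min_{\psi:\,P_\psi=P}\eta(\psi),\qquad \theta_U(P)=\max_{\psi:\,P_\psi=P}\eta(\psi).\tag{1}$$
We write $\theta$ for either bound.

Suppose that we record $\mathbf B^*$ in place of $\mathbf B$, and assume only that $P(\mathbf B^*\ne\mathbf B\mid\mathbf a)\le\epsilon$ in every arm. Let $P^*$ be the recorded law. By maximal coupling, the possible true laws are exactly those $P\in\mathcal M$ with $d(P,P^*)\le\epsilon$. The **budget bounds** $\theta^\epsilon_L(P^*)$ and $\theta_U^\epsilon(P^*)$ are the extremes of (1) over these laws.

For fixed state spaces, $\theta$ is Lipschitz on $\mathcal M$ [Hoffman, 1952]. To ask how the constant grows, we label each variable in $\mathbf A\cup\mathbf B$ as **coarse**, with at most $c$ categories, or **fine**, with at most $k$. The labeled graph and $c$ stay fixed while $k$ grows.

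## 3 NESTED GRAPHS

### 3.1 THE CRITERION

Say that $V\in\mathbf B$ **screens** $U\in\mathbf B$ if every directed path from an instrument to $U$, endpoints included, contains a parent of $V$. In that case, a change of arm that leaves the parents of $V$ unchanged also leaves $U$ unchanged. Every variable screens itself and its parents in $\mathbf B$. Call $V\in\mathbf B$ **rich** if it is fine or has a fine instrument.

**Definition 1 (Nested graph).** A labeled general IV graph is **nested** if:

1. of any two rich variables, one screens the other; and
2. each variable with a fine instrument has no rich proper descendant, and is either coarse or childless.

The second condition is vacuous when all instruments are coarse. Both conditions can be checked by graph search. Some examples follow, with $\Lambda$ omitted and unlisted variables coarse.

| Graph | Fine variables | Nested? |
|---|---|---|
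| $A\to V_1\to\dots\to V_n$ | any of the $V_i$ | yes |
| $A\to T$, with $T\to Y_1$ and $T\to Y_2$ | $T,Y_1,Y_2$ | yes |
| $A_1\to T_1\to Y\leftarrow T_2\leftarrow A_2$ | $T_1,Y$ | yes |
| the same graph | $T_1,T_2$ | no |
| the same graph plus $T_1\to T_2$ | $T_1,T_2,Y$ | yes |
| $A\to T\to Y$ | $A$ | yes |
| $A\to T\to Y$ | $A$ and at least one of $T,Y$ | no |

### 3.2 THE DICHOTOMY

**Theorem 1.** *Let $\mathcal G$ be nested. There is a constant $K$, depending only on $\mathcal G$ and $c$, such that for all $k$, all permitted state spaces, all targets and all $P,P'\in\mathcal M$,*
$$|\theta(P)-\theta(P')|\le K m^2\, d(P,P').$$

If the instruments are coarse, $m$ is bounded, so the Lipschitz constant does not depend on $k$ at all. No positivity is assumed, and $P$ and $P'$ may lie on the boundary of $\mathcal M$.

The proof uses the fact that the fine variables of a nested graph can be ordered so that the exclusion restrictions force two arms to agree only on an initial segment. This gives the dual LP a tree structure. An exchange argument reduces each node of the tree to boundedly many unknowns, from which we obtain bounded dual multipliers.

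**Theorem 2.** *There is an absolute constant $b>0$ with the following property. Let $\mathcal G$ not be nested, let $c\ge63$, and let $k$ be sufficiently large. Then there are permitted state spaces, a target and laws $P^+,P^-\in\mathcal M$ such that*
$$d(P^+,P^-)\le 2^{-b\sqrt k},$$
*the target is fully identified under each law, and its two values differ by $1/1296$. If condition 1 of Definition 1 fails, $\sqrt k$ can be replaced by $k$.*

These theorems describe the cost of an error budget.

**Corollary 1.** *Let $\mathcal G$ be nested, and let the true law $P\in\mathcal M$ be recorded with error rate at most $\epsilon$ in every arm. Then the budget bounds contain $[\theta_L(P),\theta_U(P)]$ and exceed it by at most $2Km^2\epsilon$ at each end. In the setting of Theorem 2, a budget of $2^{-b\sqrt k}$ can widen a single point into an interval of length at least $1/1296$.*

*Proof.* The laws allowed by the budget include $P$ and lie within $2\epsilon$ of it. For the second claim, take $P^*=P^+$. ∎

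They also determine when sharp bounds can be learned from data.

**Corollary 2.** *Suppose we observe $N$ independent error-free units per arm, and let $D$ be the number of joint values of $\mathbf B$. If $\mathcal G$ is nested, some estimator has expected error at most $Km^3\sqrt{D/N}$ for every $P\in\mathcal M$. In the setting of Theorem 2, if $mN\le 2^{b\sqrt k-1}$, every estimator errs by at least $1/2592$ with probability at least $1/4$ under $P^+$ or $P^-$.*

*Proof.* Let $\hat P$ be the empirical law, and let $\tilde P$ be a nearest point of $\mathcal M$. Then $\mathbb E\,d(\tilde P,P)\le 2\,\mathbb E\,d(\hat P,P)\le m\sqrt{D/N}$. Apply Theorem 1 to $\theta(\tilde P)$. For the second claim, the two laws of the whole sample are within total variation $mN\,d(P^+,P^-)\le1/2$. Any test between them therefore errs with probability at least $1/4$ under one of them. ∎

For a fixed graph, $m$ and $D$ are polynomial in $k$. So, for $c\ge63$, polynomially many samples suffice for all targets if and only if the graph is nested.

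**Remark 1.** The first part of Corollary 1 remains true if further correct assumptions about the errors are imposed, since these only narrow the bounds. The second part allows errors to depend on the arm. The lower bound in Corollary 2 involves no measurement error.

## 4 CAUSAL PARAMETERS

The target in Theorem 2 is a joint probability of several potential outcomes. One might hope that treatment effects behave better. For $T,Z\in\mathbf B$, consider the ATE on a category of $Z$,
$$P(Z(t)=z)-P(Z(t')=z),$$
where the instruments follow any fixed distribution. This is a target after rescaling, so Theorem 1 covers it with $2K$ in place of $K$. The converse holds in every graph in which an instrument acts on an outcome through a treatment.

**Theorem 3.** *Under the assumptions of Theorem 2, suppose also that some variable with an instrument has a child. Then there are permitted state spaces, an ATE of one variable on one of its children, and laws $P^\pm\in\mathcal M$ as close as in Theorem 2, such that the sharp upper bounds on this ATE differ by $1/1296$.*

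For these graphs, nestedness thus also decides whether all ATE bounds are polynomially stable.

## 5 EXAMPLE: TWO TRIAL DESIGNS

### 5.1 A LOTTERY WITH A FINELY GRADED OUTCOME

In the Oregon experiment, the true values follow the chain lottery $\to$ enrollment $\to$ depression, which is nested. One constant $K$ therefore covers every target and every binning of the depression score. The graph stays nested if we add many-valued baseline covariates or further many-valued outcomes of enrollment. This conclusion concerns the graphical model. It does not cover the monotonicity assumption that Finkelstein et al. [2021] also impose.

### 5.2 A FACTORIAL ENCOURAGEMENT DESIGN

Suppose next that two binary encouragements are randomized, each affects the dose of one treatment, and the outcome is binary.

**Proposition 1.** *In the graph $A_1\to T_1\to Y\leftarrow T_2\leftarrow A_2$, let $A_1,A_2,Y$ be binary. For every $n\ge1$ there are treatment spaces of size $O(n)$ and laws $P^\pm\in\mathcal M$ with $d(P^+,P^-)\le2^{-n}$, under which the sharp upper bounds on the ATE between two dose combinations differ by $1/48$.*

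This trial has only four arms. The instability comes from the assumption that neither encouragement changes the other dose, since adding the edge $T_1\to T_2$ makes the graph nested.

The same repair works whenever the instruments are coarse. If every pair of fine variables is joined by an edge, following a topological order, the result is a nested supergraph. Its bounds are valid for the original model, though possibly wider.

## 6 RELATED WORK

The LP (1) goes back to Balke and Pearl [1997]. It was extended to classes of graphs by Finkelstein et al. [2021] and Sachs et al. [2023], and to polynomial programs by Duarte et al. [2024]. For diagrams with at most two hidden causes per confounded component, Bellot [2026b] characterizes when one LP gives sharp bounds. The error budget is a form of the corrupted sampling model of Horowitz and Manski [1995]. Molinari [2008] treats other restrictions on misclassification.

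In the classic IV model, special cases of Theorem 1 can be read from explicit formulas. Richardson and Robins [2014] give the ATE bounds for a binary treatment and outcome. Boushehrian et al. [2026] list the dual vertices for the ATE with a binary instrument and treatment, and show that sharp bounds need exponentially many terms. Their binary-instrument setting is nested, so the number of terms does not determine stability. Song et al. [2024] characterize the categorical IV model and construct finite-sample confidence intervals. Theorem 1 covers all nested graphs and all targets without using a formula for the bounds.

Voronin [2025] shows that the value of an LP with an estimated constraint matrix cannot be estimated uniformly, and restores uniformity under a condition on singular values. Our constraint matrix is known, and the graph determines the conditioning of the problem. Schulman and Srivastava [2016] and Bellot [2026a] study the instability of fully identified effects.

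Several of our tools come from elsewhere. Lemma 3 is a dual form of the principle that tree-structured integer matrices have bounded circuits [Aschenbrenner and Hemmecke, 2007, Koutecký et al., 2018]. Lemma 4 uses color coding [Alon et al., 1995]. Lemma 5 follows the method by which De Loera and Onn [2006] encode linear systems in the margins of three-way tables. Specifying events through their pairwise intersections is the setting of correlation polytopes [Pitowsky, 1991].

## 7 DISCUSSION

We have classified the general IV graphs with randomized instruments by the worst-case stability of their sharp bounds. In a graph that is not nested, those bounds can depend on features of the data that no realistic sample resolves.

A positive budget removes this difficulty in every graph, by the set expansion idea of Chernozhukov et al. [2007]. Suppose $P$ is within $\epsilon/2$ of $\mathcal M$ and $d(P,P')=\delta\le\epsilon/4$. The function $t\mapsto\theta_L^t(P)$ is convex, nonincreasing and $[0,1]$-valued for $t\ge\epsilon/2$, so it is $(4/\epsilon)$-Lipschitz for $t\ge3\epsilon/4$. Since $\theta_L^\epsilon(P')$ lies between its values at $\epsilon\pm\delta$, we have $|\theta_L^\epsilon(P')-\theta_L^\epsilon(P)|\le4\delta/\epsilon$. Budget bounds can therefore always be estimated at such laws. Nestedness decides whether a polynomially small budget is guaranteed to recover the error-free bounds.

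Several questions remain. The constant $K$ from our proof is far too large for numerical use. We do not classify individual targets in graphs that are not nested, and some of them are stable. We also leave open graphs with several independent confounders, and order restrictions such as monotonicity.

## References

N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42(4), 1995.

M. Aschenbrenner and R. Hemmecke. Finiteness theorems in stochastic integer programming. *Foundations of Computational Mathematics*, 7(2), 2007.

A. Balke and J. Pearl. Bounds on treatment effects from studies with imperfect compliance. *JASA*, 92(439), 1997.

A. Bellot. Two layers of instability in causal estimation. arXiv:2606.21185, 2026a.

A. Bellot. A graphical criterion for linear causal bounds. arXiv:2611.33950, 2026b.

A. Boushehrian, M. R. Badri, S. Akbari, and N. Kiyavash. Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models. arXiv:2604.12802, 2026.

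V. Chernozhukov, H. Hong, and E. Tamer. Estimation and confidence regions for parameter sets in econometric models. *Econometrica*, 75(5), 2007.

J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization*, 17(3), 2006.

G. Duarte, N. Finkelstein, D. Knox, J. Mummolo, and I. Shpitser. An automated approach to causal inference in discrete settings. *JASA*, 119(547), 2024.

N. Finkelstein, R. Adams, S. Saria, and I. Shpitser. Partial identifiability in discrete data with measurement error. *UAI*, PMLR 161:1798–1808, 2021.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4), 1952.

J. L. Horowitz and C. F. Manski. Identification and robustness with contaminated and corrupted data. *Econometrica*, 63(2), 1995.

M. Koutecký, A. Levin, and S. Onn. A parameterized strongly polynomial algorithm for block structured integer programs. *ICALP*, 2018.

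F. Molinari. Partial identification of probability distributions with misclassified data. *Journal of Econometrics*, 144(1), 2008.

I. Pitowsky. Correlation polytopes: their geometry and complexity. *Mathematical Programming*, 50, 1991.

T. S. Richardson and J. M. Robins. ACE bounds; SEMs with equilibrium conditions. *Statistical Science*, 29(3), 2014.

M. C. Sachs, G. Jonzon, A. Sjölander, and E. E. Gabriel. A general method for deriving tight symbolic bounds on causal effects. *Journal of Computational and Graphical Statistics*, 32(2), 2023.

L. J. Schulman and P. Srivastava. Stability of causal inference. *UAI*, 2016.

Y. Song, F. R. Guo, K. C. G. Chan, and T. S. Richardson. The categorical instrumental variable model: characterization, partial identification, and statistical inference. arXiv:2405.09510, 2024.

A. Voronin. The linear programming approach to partially identified models. arXiv:2503.14940, 2025.

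# Supplementary Materials

## A PROOF OF THEOREM 1

### A.1 THREE LEMMAS

A **cell** is an arm together with a value of $\mathbf B$. A response type $r$ occupies one cell in each arm. A **potential** $y$ assigns a real number to each cell, and $y(r)$ is its sum over the cells that $r$ occupies. Unmarked norms are maximum norms.

**Lemma 1.** *Suppose that $\kappa$ has the following property. Whenever a potential $y$ and a set $\Sigma$ of response types satisfy*
$$y(r)\le1\ \text{ for all } r,\qquad y(r)\ge0\ \text{ for } r\in\Sigma,\tag{2}$$
*there is a potential $y^\circ$ with $\|y-y^\circ\|\le \kappa$ and $y^\circ(r)=0$ for all $r\in\Sigma$. Then $|\theta(P)-\theta(P')|\le 2m\kappa\,d(P,P')$ for all targets and all $P,P'\in\mathcal M$.*

*Proof.* Replacing $h$ by $1-h$ reduces the claim to $\theta_L$. As the value of an LP, $\theta_L$ is piecewise affine along the segment from $P$ to $P'$. By subdividing, we may assume it is affine there.

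Let $\psi,\psi'$ be optimal at $P,P'$. Their average is then optimal at the midpoint. Let $y$ be an optimal dual solution at the midpoint. (The constraint that $\psi$ sums to one is implied by the cell constraints and needs no multiplier.) Then $y(r)\le h(r)$ for all $r$, with equality on $\Sigma=\operatorname{supp}\psi\cup\operatorname{supp}\psi'$. So (2) holds, and
$$\theta_L(P)-\theta_L(P')=\sum_{r\in\Sigma}(\psi_r-\psi'_r)\big(y(r)-y^\circ(r)\big)=\langle y-y^\circ,\,P-P'\rangle .$$
Finally, $\|P-P'\|_1\le2m\,d(P,P')$. ∎

**Lemma 2.** *(a) If $V$ screens $U$, and a response type gives $Pa(V)$ the same values in two arms, then it gives $U$ the same value in those arms.*

*(b) Suppose that, of any two variables in a set, one screens the other. Then the set can be ordered as $F_1,\dots,F_f$ so that each $F_i$ screens $F_1,\dots,F_i$.*

*Proof.* (a) A variable of $\mathbf B$ that differs between the arms has a parent that differs. If $U$ differed, tracing backwards would give a directed path of differing variables from an instrument to $U$. That path would avoid $Pa(V)$.

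(b) Write $U\prec V$ if $U$ does not screen $V$, in which case $V$ screens $U$. It suffices to show that $\prec$ is acyclic, since any linear extension is then a suitable order.

Suppose $U\prec V$ and $U\notin Pa(V)$. We claim that $V$ screens every $W$ that $U$ screens. A directed path from an instrument to $W$ contains a parent of $U$. Its initial segment up to that parent, followed by $U$, is a directed path to $U$. This path meets $Pa(V)$ at a vertex other than $U$, and that vertex lies on the original path.

Now take a shortest cycle of $\prec$, which has length at least three. Since $\mathcal G$ is acyclic, the cycle has consecutive terms $U\prec V\prec W$ with $U\notin Pa(V)$. As $V$ does not screen $W$, the claim gives $U\prec W$. This shortens the cycle, a contradiction. ∎

**Lemma 3.** *Place unknowns at the nodes of a finite rooted tree of depth at most $H$, with at most $w$ unknowns per node. Consider homogeneous linear equations with integer coefficients of absolute value at most $q$, each involving only unknowns on one root-to-leaf path. If a vector satisfies every equation up to error $e$, it is within $K_0e$ of an exact solution, where $K_0$ depends only on $H,w,q$.*

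*Proof.* We use induction on $H$, for all $q$ at once. For a fixed matrix $S$, a solvable system $Su=v$ has a solution of norm $O(\|v\|)$. When $H=0$ there are only finitely many possible sets of equations, so the claim follows.

Let $H\ge1$, and consider a node at depth $H$. The equations involving its unknowns $u$ have the form $Su+Tu'=0$, where $u'$ collects the unknowns of its ancestors. There are finitely many possibilities for $(S,T)$. For each, fix an integer matrix $N$ whose rows span the left kernel of $S$. The equations can be solved for $u$ exactly when $NTu'=0$.

These new equations have bounded integer coefficients, and the given vector satisfies them up to $O(e)$. Make this replacement at every node of depth $H$ and delete those nodes. By induction, the remaining unknowns can be moved by $O(e)$ to an exact solution. At each deleted node, the original equations are now solvable and have residual $O(e)$. A correction of size $O(e)$ to that node's own unknowns solves them. ∎

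### A.2 RECORDS AND GROUPS

Let $\mathcal G$ be nested, and let $y$ and $\Sigma$ satisfy (2). We will construct $y^\circ$ as in Lemma 1 with $\kappa=O(m)$. From here on, "bounded" and $O(\cdot)$ refer to constants that depend only on $\mathcal G$ and $c$.

A variable with an instrument can be screened only by itself and its children. Definition 1 therefore implies that at most one variable $X$ has fine instruments. It also implies that every other fine variable of $\mathbf B$ is a non-descendant of $X$ and is screened by $X$. Write an arm as $(a,j)$, where $j$ is the value of the fine instruments and $a$ is the value of the coarse ones. The number $m_0$ of values of $a$ is bounded.

If there is no fine instrument, let $j$ take one value, and adjoin a one-valued childless variable $X$ whose parents are all the instruments. This $X$ screens every variable. Nothing below requires a coarse instrument to have only one child.

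Order the fine variables of $\mathbf B\setminus\{X\}$ as $F_1,\dots,F_f$ by Lemma 2(b).

A **world** is an intervention $(a,x)$ on the coarse instruments and on $X$. If $X$ is fine, it is childless, and we identify worlds that differ only in $x$. In either case there are boundedly many worlds. The **record** of a response type lists the values of $\mathbf B\setminus\{X\}$ in all worlds. An array of values is a record exactly when each variable agrees in any two worlds in which its parents agree. A **$\Sigma$-record** is the record of a member of $\Sigma$.

In a record, the **string** $s_a=(F_1,\dots,F_f)$ depends only on $a$. Partition the values of $a$ into **groups**, according to the values taken by the parents of $X$ other than its fine instruments. By Lemma 2(a), all members of a group $g$ have the same string $s_g$. The **label** $\lambda_g$ consists of the set $g$ and the values of the coarse variables in all worlds $(a,x)$ with $a\in g$. There are boundedly many labels.

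Given the record, the response $x_{g,j}$ of $X$ can be chosen freely and separately for each group $g$ and each $j$. Let $y[j,s,\lambda,x]$ be the sum of $y$ over the cells occupied in the arms $(a,j)$, $a\in g$, when $g$ has string $s$, label $\lambda$ and response $x$. Then
$$y(r)=\sum_g\sum_j y[j,s_g,\lambda_g,x_{g,j}].\tag{3}$$
For a record $\rho$ and a union $\beta$ of its groups, define
$$\varphi_j(s,\lambda)=\max_x y[j,s,\lambda,x],\qquad \Phi(s,\lambda)=\sum_j\varphi_j(s,\lambda),\qquad \Phi_\beta(\rho)=\sum_{g\subseteq\beta}\Phi(s_g,\lambda_g).$$
Write $\Phi_{\rm all}$ when $\beta$ contains every $a$. This is the largest value of $y(r)$ among response types with record $\rho$. By (2),
$$\Phi_{\rm all}(\rho)\le1\ \text{ for every record},\qquad \Phi_{\rm all}(\rho)\ge0\ \text{ for every $\Sigma$-record}.\tag{4}$$

### A.3 AN EXCHANGE ARGUMENT

The **shape** of a record consists of all its coarse values and, for each $i$, the partition of the values of $a$ according to $F_i$. There are boundedly many shapes, and the shape determines the groups and labels.

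For $0\le t\le f$, a **$t$-block** is a class of values of $a$ whose strings share their first $t$ entries. Blocks are determined by the shape and are unions of groups. We regard $t$ as part of the name of a block.

**Lemma 4.** *Fix a shape, an integer $0\le t<f$, a $(t+1)$-block $\gamma$, and a string prefix $p$ of length $t$. Consider the $\Sigma$-records of this shape whose strings on $\gamma$ begin with $p$. Among them are boundedly many representatives such that each of these records has $\Phi_\gamma$ within $1$ of that of some representative.*

*Proof.* Color every category of every $F_i$ with a value of $a$, independently and uniformly. Call a record *well colored* if, for all $i$ and $a$, the color of its value of $F_i$ at $a$ is the first member of the class of $a$ in the partition for $F_i$. Each record is well colored with probability at least $m_0^{-m_0f}$.

Suppose that two of the records under consideration, $\rho$ and $\rho'$, are both well colored. Form a hybrid array with their common coarse values, the strings of $\rho'$ on $\gamma$, and the strings of $\rho$ off $\gamma$. We check that the hybrid is a record.

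The condition on two worlds is inherited from $\rho'$ if both have their $a$ in $\gamma$, and from $\rho$ if neither does. So take worlds with $a\in\gamma$ and $a'\notin\gamma$. If $F_i$ agrees between them in the hybrid, its two values have the same color, so $a$ and $a'$ lie in the same class for $F_i$. Hence every variable that agrees between these worlds in the hybrid also agrees in $\rho$.

Now suppose that the parents of $V$ agree between these worlds in the hybrid. Then they agree in $\rho$, and so does $V$.

- If $V$ is coarse, it agrees in the hybrid too.
- If $V=F_i$, Lemma 2 shows that $F_1,\dots,F_i$ all agree in $\rho$. Since $a'\notin\gamma$, this forces $i\le t$. The strings of $\rho$ and $\rho'$ at $a$ both begin with $p$, so $F_i$ agrees in the hybrid.

The hybrid is therefore a record. Agreements within $\gamma$ and within its complement are unchanged, no group of $\rho$ meets both, and no new agreement arises between them. So the hybrid has the same groups and labels as $\rho$. By (4),
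$$1\ \ge\ \Phi_\gamma(\rho')+\Phi_{\rm all}(\rho)-\Phi_\gamma(\rho)\ \ge\ \Phi_\gamma(\rho')-\Phi_\gamma(\rho).$$
By symmetry, $|\Phi_\gamma(\rho)-\Phi_\gamma(\rho')|\le1$.

Take as representatives a maximal family whose values of $\Phi_\gamma$ differ pairwise by more than $1$. Under any coloring, at most one member is well colored. Taking expectations shows that the family has at most $m_0^{m_0f}$ members. ∎

### A.4 CONSTRUCTING THE POTENTIAL

**Step 1: a local system for each string $s$ and each $j$.** The unknowns are a number $u(\lambda)$ for each label, and the values of a potential $v$ on the cells with this $s$ and $j$. Impose
$$u(\lambda)=v[j,s,\lambda,x]\tag{5}$$
whenever some $r\in\Sigma$ has a group with string $s$, label $\lambda$ and $x_{g,j}=x$. Different pairs $(s,j)$ involve disjoint sets of cells.

The choice $u=\varphi_j(s,\cdot)$, $v=y$ satisfies (5) up to error $1$. Indeed, changing $x_{g,j}$ to a maximizer raises $y(r)$ by exactly the error, and by (2) it can rise by at most $1$.

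Place $u$ at the root of a tree, and place the cells with $X=x$ at a child indexed by $x$. Lemma 3 gives an exact solution $(u_{s,j},v_{s,j})$ within $O(1)$ of this choice.

Let $L_{s,j}$ be the space of vectors $u$ that extend to solutions of (5). For each $x$, the equations at child $x$ form one of boundedly many systems, and $L_{s,j}$ is the intersection of the corresponding spaces. So $L_{s,j}$ belongs to a fixed finite family of rational subspaces. Solving separately for each $x$, every $u\in L_{s,j}$ extends to a solution of norm $O(\|u\|)$.

The space $L_s=\sum_jL_{s,j}$ also belongs to a fixed finite family, so it is defined by equations with bounded integer coefficients. The vector $\Phi(s,\cdot)$ is within $O(m)$ of $\sum_j u_{s,j}\in L_s$.

**Step 2: a global system on the tree of string prefixes.** At each full string $s$, place unknowns $U(s,\lambda)$ and impose the equations of $L_s$. At each prefix $p$ of length $t<f$, place one unknown for each shape, each $(t+1)$-block and each representative from Lemma 4. Every node then has boundedly many unknowns.

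For a $\Sigma$-record $\rho$ and a $t$-block $\beta$ with $t\ge1$, choose a representative for $\rho$ as in Lemma 4, and let $z_\beta(\rho)$ be its unknown. For the $0$-block, set $z_\beta(\rho)=0$. For every $\Sigma$-record and every $t$-block $\beta$, impose
$$z_\beta(\rho)=\sum_{(t+1)\text{-blocks }\gamma\subseteq\beta}z_\gamma(\rho)\quad\text{if }t<f,\qquad z_\beta(\rho)=\sum_{g\subseteq\beta}U(s_g,\lambda_g)\quad\text{if }t=f.\tag{6}$$
Each equation involves only one node and its parent.

Set $U=\Phi$, and give each representative's unknown that representative's value of $\Phi_\gamma$. By Lemma 4, this satisfies (6) up to $O(1)$. By Step 1, it satisfies the equations of $L_s$ up to $O(m)$. Lemma 3 gives an exact solution with $\|U-\Phi\|=O(m)$.

**Step 3: recombination.** For each $s$, the vector $U(s,\cdot)-\sum_ju_{s,j}$ lies in $L_s$ and has norm $O(m)$. The spaces $L_{s,j}$ come from a fixed finite family, so this vector is a sum of vectors $u'_{s,j}\in L_{s,j}$, each of norm $O(m)$. Extend each $u'_{s,j}$ to a solution of (5) of norm $O(m)$, and add it to $(u_{s,j},v_{s,j})$.

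The resulting values on cells form a potential $y^\circ$ with $\|y-y^\circ\|=O(m)$. For $r\in\Sigma$, equations (3) and (5) give
$$y^\circ(r)=\sum_gU(s_g,\lambda_g),$$
which is zero by telescoping (6). Lemma 1 now proves Theorem 1. ∎

## B PROOFS OF THE LOWER BOUNDS

### B.1 AN ILL-CONDITIONED TABLE

**Lemma 5.** *For every $n\ge1$ there are distributions $\nu_t=\nu_0+t\Delta$, $|t|\le1$, of a triple $U=(U_1,U_2,U_3)$ with $O(n)$ values per coordinate, and a cell $u^*$, such that:*

1. *each $\nu_t$ is the only distribution with its three bivariate margins;*
2. *corresponding bivariate margins of $\nu_1$ and $\nu_{-1}$ are within total variation $2^{-n}$, and agree at the projections of $u^*$;*
3. *$\Delta(u^*)=1/96$.*

*Proof.* Let $S=\{o,z_0\}\cup\{x_l,y_l,z_l:1\le l\le n\}$. Define three partitions of $S$, with $l$ running from $1$ to $n$:

- $\Pi_0$ has the blocks $\{x_l,z_l\}$ and one block containing everything else.
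- $\Pi_1$ has the blocks $\{y_l,z_l\}$ and one block containing everything else.
- $\Pi_2$ has the blocks $\{x_l,y_l,z_{l-1}\}$, $\{z_n\}$ and $\{o\}$.

A function on $S$ whose block sums all vanish is zero. It vanishes at $o$ and $z_n$, hence at $x_n$ and $y_n$, hence at $z_{n-1}$, and so on.

Put $\delta(x_l)=\delta(y_l)=2^{-l}$, $\delta(z_l)=-2^{-l}$ (including $l=0$), and $\delta(o)=2^{-n}$. Every block sum of $\delta$ is zero except at $\{z_n\}$ and $\{o\}$. Also $\|\delta\|_1\le4$. So the probability vector
$$w(s)=\frac{|\delta(s)|}{2\|\delta\|_1}+\frac1{2|S|}$$
satisfies $w\ge|\delta|/8$.

For $i\in\mathbb Z_3$ and $s\in S$, let $[s]_i$ be the pair consisting of $i$ and the block of $s$ in $\Pi_i$. Set
$$\nu_t(i,s,[s]_i)=\frac{w(s)}6+\frac{t\,\delta(s)}{96},\qquad \nu_t(i+1,s,[s]_i)=\frac{w(s)}6-\frac{t\,\delta(s)}{96},$$
and give all other cells mass zero. The listed masses sum to one, and each is at least $w(s)/12$.

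The margins of $(U_1,U_2)$ and $(U_2,U_3)$ do not depend on $t$. The margin of $(U_1,U_3)$ depends on $t$ only through block sums of $\delta$, so it changes in just four cells, each by $2^{-n}/48$ between $t=-1$ and $t=1$. Taking $u^*=(1,z_0,[z_0]_0)$ gives claims 2 and 3.

For claim 1, let $\nu$ have the same bivariate margins as $\nu_t$. The zeros of the $(U_2,U_3)$ and $(U_1,U_3)$ margins confine $\nu$ to the listed cells. By the $(U_2,U_3)$ margin, $\nu-\nu_t$ takes opposite values $e_i(s)$ and $-e_i(s)$ on the two cells above. By the $(U_1,U_2)$ margin, $e_i(s)$ does not depend on $i$. By the $(U_1,U_3)$ margin, all block sums of this common function vanish, so it is zero. ∎

Every positive cell has mass of order at least $1/n$. The instability below therefore does not come from exponentially rare categories.

**Proof of Proposition 1.** Draw $U$ from $\nu_{\pm1}$, let $Y=0$ always, and set
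$$T_1(0)=(U_1,U_2),\qquad T_1(1)=U_3,\qquad T_2(0)=U_1,\qquad T_2(1)=U_2 .$$
Use distinct categories for all these values, with one exception: $(u_1^*,u_2^*)$ and $u_3^*$ are the same category $t_1$ of $T_1$. Let $t_2=u_1^*$. Each arm reveals only two coordinates of $U$, so $d(P^+,P^-)\le2^{-n}$.

Under any $\psi$ compatible with $P^\pm$, the arms with $A_1=0$ force $T_1(0)=(T_2(0),T_2(1))$. The triple $(T_2(0),T_2(1),T_1(1))$ then has the bivariate margins of $\nu_{\pm1}$, and hence that law.

A unit receives $(t_1,t_2)$ in some arm exactly when this triple lies in
$$H=\{u:\ u_1=u_1^*,\ \text{and } u_2=u_2^*\text{ or }u_3=u_3^*\}.$$
On $H$ we must have $Y(t_1,t_2)=0$. Off $H$ we may set it to $1$, with all other responses of $Y$ equal to $0$. The sharp upper bound on the ATE of $(t_1,t_2)$ against any other combination is therefore $1-\nu_{\pm1}(H)$. By inclusion–exclusion and Lemma 5, the two values differ by $2\Delta(u^*)=1/48$. ∎

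For general graphs we need a version of the table that stays hidden when one further event is observed.

**Lemma 6.** *For every $n\ge1$ there are distributions $\mu^\pm$ of a triple $W=(W_1,W_2,W_3)$ with $O(n)$ values per coordinate, and events $C_1,\dots,C_6$, each determined by one coordinate, such that:*

1. *for all $i,j,l$, the laws of $(W_i,W_j,\mathbb I(C_l))$ under $\mu^+$ and $\mu^-$ are within total variation $2^{-n}$;*
2. *every distribution with the bivariate margins of $\mu^\pm$ gives the same probability $\pi^\pm$ to the event that no $C_l$ occurs, and $\pi^+-\pi^-=1/1296$.*

*Proof.* Let $W_i=(U_i,R_i)$ with $R_i\in\{1,2,3\}$. Let $\chi(1)=\chi(2)=1$ and $\chi(3)=-1$, and put
$$\mu^\pm(u,r)=\tfrac1{27}\big[\nu_0(u)\pm\Delta(u)\chi(r_1)\chi(r_2)\chi(r_3)\big].$$
These are distributions, and $U$ has law $\nu_{\pm1/27}$. The six events are $\{U_i\ne u_i^*,R_i\ne1\}$ and $\{U_i\ne u_i^*,R_i\ne2\}$ for $i=1,2,3$. None of them occurs exactly when $U=u^*$. Claim 2 follows from Lemma 5, with gap $2/(96\cdot27)$.

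For $i\ne j$, the two laws of $(W_i,W_j)$ are at one third of the distance between the corresponding margins of $\nu_{\pm1}$. If $C_l$ is determined by $W_i$ or $W_j$, observing it changes nothing. Otherwise $\mu^+-\mu^-$ vanishes on each event $\{W_i=w,W_j=w'\}\cap C_l$, because $\chi$ sums to zero over $\{2,3\}$ and over $\{1,3\}$. The distance is again unchanged. ∎

Let $\mathcal E$ consist of the sure event, the events $\{W_i=w\}$, and $C_1,\dots,C_6$. Say that events $(\xi_E)_{E\in\mathcal E}$ on some probability space **copy** $\mu^\pm$ if
$$P(\xi_E\cap\xi_{E'})=\mu^\pm(E\cap E')\quad\text{for all }E,E'\in\mathcal E.$$
In that case, for each $i$, the events $\xi_{\{W_i=w\}}$ partition the space up to null sets. They define a triple with the bivariate margins of $\mu^\pm$, and $\xi_E$ is almost surely the event that this triple lies in $E$. By Lemma 6,
$$P(\text{no }\xi_{C_l}\text{ occurs})=\pi^\pm.\tag{7}$$

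### B.2 PROOF OF THEOREM 2

We make the response type a function of $W$, and let $P^\pm$ be the laws obtained from $W\sim\mu^\pm$. Certain variables will be **reporters**. The values of a reporter's parents encode a question about $W$, and the reporter returns the answer. There are two formats:

- A *long* reporter receives $i\in\{1,2,3\}$ and returns $W_i$. It must be fine.
- A *short* reporter receives $E\in\mathcal E$ and returns $\mathbb I(E)$. The parent carrying the question must be fine.

In either format, each $E\in\mathcal E$ has a question and a set of answers that *affirm* $E$. For an arbitrary response type, "the reporter affirms $E$" means that its response to the corresponding parent values lies in that set. Variables not mentioned in a construction take a single value.

We treat two cases.

**Case 1: there are rich variables $Y_1,Y_2$ such that neither screens the other, or such that both have fine instruments and $Y_1\in Pa(Y_2)$.**

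Choose a path to each $Y_i$ as follows. If $Y_i$ has a fine instrument, use the edge from that instrument and make $Y_i$ a short reporter. Otherwise $Y_i$ is fine. Make it a long reporter, and use a directed path from an instrument that avoids the parents of the other variable.

When neither variable screens the other, each path avoids the other variable and its parents. In the remaining situation, the only exception is that $Y_1$ is a parent of $Y_2$.

Each vertex before $Y_i$ on its path carries the question for $Y_i$, which is set by the instrument and copied along the path. A vertex on both paths carries both questions, and so has nine values. The reporters answer truthfully.

Let $\psi$ be any distribution compatible with $P^\pm$. Let $\xi_E$ and $\zeta_E$ be the events that $Y_1$ and $Y_2$ affirm $E$. If $Y_1\in Pa(Y_2)$, define $\zeta_E$ through the response of $Y_2$ at $Y_1=1$. The data force the questions to be copied correctly almost surely. So the arm that asks about $E$ and $E'$ gives
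$$P(\xi_E\cap\zeta_{E'})=\mu^\pm(E\cap E').$$
Using the sure event, we get $P(\xi_E)=P(\zeta_E)=\mu^\pm(E)$. Taking $E=E'$ then shows that $\xi_E=\zeta_E$ almost surely. Both families therefore copy $\mu^\pm$.

**Case 2: some $X$ has a fine instrument, and either $X$ has a fine proper descendant $Y$, or $X$ is fine and has a child $Y$.**

In the first situation, make $Y$ a long reporter whose question is chosen by $X$ and copied along a directed path. In the second, make $Y$ a short reporter whose question is the value of $X$. Write $Y(q)$ for the response to question $q$. The instrument has the following $O(n^2)$ levels:

- For each $q$, a level at which $X=q$.
- For all $q\ne q'$ and answers $y,y'$, a level at which $X=q$ if the true answers to $(q,q')$ are $(y,y')$, and $X=q'$ otherwise.

Let $\psi$ be compatible with $P^\pm$. Levels of the first kind fix the law of each $Y(q)$. At a level of the second kind, let $p$ be the probability of the answers $(y,y')$ under $\mu^\pm$. The data show that $Y(q)=y$ whenever $X=q$. They also show that
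$$P(X=q',\,Y(q')=y')=P(Y(q')=y')-p.$$
Hence $P(X=q,\,Y(q')=y')=p$, and so $P(Y(q)=y,\,Y(q')=y')\ge p$. These lower bounds sum to one over $(y,y')$, so all of them are equalities. The events $\xi_E$ that $Y$ affirms $E$ therefore copy $\mu^\pm$.

**The cases are exhaustive.** A failure of condition 1 of Definition 1 is in Case 1. A failure of condition 2 is in Case 2, unless $X$ has a proper descendant $Y$ that also has a fine instrument. Then either $X\in Pa(Y)$ or neither variable screens the other, which is Case 1.

**Conclusion.** In each arm, $\mathbf B$ is a function of at most two coordinates of $W$, so $d(P^+,P^-)\le2^{-n}$. By (7), the probability that no $\xi_{C_l}$ occurs is fully identified and equals $\pi^\pm$. Coarse variables have at most nine values. Fine variables have $O(n)$ values in Case 1 and $O(n^2)$ in Case 2, with absolute constants. Taking $n$ as large as $k$ allows proves the theorem. ∎

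### B.3 PROOF OF THEOREM 3

Let $T$ be topologically first among the variables that have both an instrument and a child, and let $Z$ be a child of $T$. No parent of $T$ in $\mathbf B$ descends from an instrument, since otherwise there would be an earlier such variable. So, for every response type, the value of $T$ depends on the arm only through the instruments of $T$.

Start from the construction of Section B.2. It has a reporter $Y\ne T$: Case 1 has two reporters, and in Case 2 the reporter comes after $X$, while $T$ does not. For each $l$ there is an arm $\mathbf a_l$ in which the parents of $Y$ almost surely take the values that ask about $C_l$. (If $Y=Y_2$ has $Y_1$ as a parent, ask $Y_1$ about the sure event.) Write $\xi_E$ for the event that $Y$ affirms $E$.

**The modified construction.** Give one instrument of $T$ an extra coordinate $l\in\{0,1,\dots,6\}$. Give $T$ a new category $\star$, and give $Z$ a new category $z$. Coarse variables now have at most $63$ values, and fine state spaces grow by at most a constant factor.

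In arm $(\mathbf a,l)$, let $T=\star$ if $l\ge1$ and $C_l$ occurs. Otherwise $T$ behaves as before. Fix an original arm $\mathbf a^\circ$, and let the children of $T$ respond to $\star$ as they would to the unit's value of $T$ in that arm. Responses to $Z=z$ are arbitrary, since this category occurs in no arm. Call the resulting laws $P^\pm$ again.

In arm $(\mathbf a,l)$ with $l\ge1$, the outcome off $C_l$ is that of the original arm $\mathbf a$. On $C_l$ we have $T=\star$, and the other variables take their values from the original arm obtained by resetting the instruments of $T$ to $\mathbf a^\circ$. Each of these two pieces is a function of $\mathbb I(C_l)$ and two coordinates of $W$. Lemma 6 gives $d(P^+,P^-)\le2^{1-n}$.

Fix an original category $t$ of $T$. We claim that the sharp upper bound on
$$P(Z(\star)=z)-P(Z(t)=z)\tag{8}$$
is $\pi^\pm$, for any distribution of the instruments.

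**The bound is valid.** Let $\psi$ be compatible with $P^\pm$. The arms with $l=0$ reproduce the data of Section B.2, so the events $\xi_E$ copy $\mu^\pm$.

In arm $(\mathbf a_l,l)$, the data show that whenever $T\ne\star$, the reporter is asked about $C_l$ and does not affirm it. Hence $T=\star$ in this arm almost surely on $\xi_{C_l}$. By (7), with probability at least $1-\pi^\pm$, some setting of the instruments of $T$ gives $T=\star$.

Consider such a unit, and intervene to set $T=\star$ in any arm. The instruments of $T$ have no other child. The intervention therefore gives the same values of $\mathbf B$ as moving those instruments to a setting that produces $\star$. The result is another arm, and in every arm $Z\ne z$ almost surely. Thus $P(Z(\star)=z)\le\pi^\pm$, and (8) is at most $\pi^\pm$.

**The bound is attained.** In the modified construction, take the units for which no $C_l$ occurs, and change the response of $Z$ to $z$ whenever $T=\star$. These units have $T\ne\star$ in every arm, so the data are unchanged. Now $P(Z(\star)=z)=\pi^\pm$ and $P(Z(t)=z)=0$.

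The two sharp upper bounds therefore differ by $\pi^+-\pi^-=1/1296$. Choosing the absolute constant $b$ small enough to cover both constructions completes the proof. ∎
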